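# EPIC: Epigraph Collisions with Clipped Rates for Near-Optimal Nonsmooth Log-Concave Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian and differentially private learning often require a sample from a density proportional to $e^{-f-g}$, where the loss $f$ is convex and $L$-Lipschitz and the regularizer $g$ is $\mu$-strongly convex. When $f$ is not smooth, the best known samplers without polynomial dimension dependence make $\tilde O(L^2/\mu)$ queries to $f$. It has been unclear whether this can be improved, since momentum does not accelerate nonsmooth optimization in high dimension. We present EPIC, a sampler that makes $\tilde O(L/\sqrt\mu)$ value-and-subgradient queries. It moves a particle in the epigraph of $f$ and lets it collide with a soft boundary at a clipped rate. The bound does not depend on the dimension, is polylogarithmic in the accuracy, and requires neither a warm start nor a minimizer. We also prove a lower bound of $\Omega(\min\{L/\sqrt\mu,d\})$ for all randomized algorithms. Together, these results determine the dimension-free query complexity of the problem up to logarithmic factors.

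## 1 Introduction

Many distributions in machine learning combine a nonsmooth convex loss with a strongly convex regularizer. Examples include posteriors for hinge and quantile losses, and the regularized exponential mechanism of private learning (Gopi et al., 2022). The natural condition number of such a target is $L^2/\mu$. Gopi et al. (2022) and Fan et al. (2023) showed that $\tilde O(L^2/\mu)$ queries suffice, and to our knowledge this remains the best dimension-free rate.

For smooth potentials, momentum is known to help. In continuous time, underdamped Langevin dynamics reduces relative entropy at rate $\sqrt\mu$ instead of $\mu$ (Lu, 2026). This does not give a query bound for nonsmooth losses, because the subgradient can change many times along a short trajectory. The following question therefore remains: *how many subgradient queries does nonsmooth strongly log-concave sampling require?*

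**Table 1:** Queries needed to sample within total variation $\epsilon$ in $\mathbb R^d$, for $L^2\ge\mu$. The notation $\tilde O$ hides logarithmic factors.

| Method | Oracle | Queries |
|---|---|---|
| Liang & Chen (2022) | value and subgradient | $\tilde O(dL^2/\mu)$ |
| Gopi et al. (2022) | value | $\tilde O(L^2/\mu)$ |
| Fan et al. (2023) | value and subgradient | $\tilde O(L^2/\mu)$ |
| **EPIC (Theorem 1)** | value and subgradient | $\tilde O(L/\sqrt\mu)$ |
| **Lower bound (Theorem 2)** | value and subgradient | $\Omega(\min\{L/\sqrt\mu,d\})$ |

We answer this question using two techniques. With *epigraph collisions*, the loss acts on the particle only through a convex wall. The mean force of the wall points inward, even far from equilibrium. With *rate clipping*, the oracle is queried only at the times of a Poisson clock with a fixed rate. Our contributions are as follows.

- We prove that EPIC samples to high accuracy with $\tilde O(L/\sqrt\mu)$ queries, starting from the prior. This improves the previous rate quadratically.
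- We prove a lower bound that matches up to logarithmic factors whenever $d\ge L/\sqrt\mu$.
- We deduce that a standard Gaussian restricted to a convex set containing the unit ball can be sampled with $\tilde O(d)$ first-order queries to the gauge of the set.

## 2 Related Work

**Query Complexity of Sampling.** Durmus et al. (2019) analyzed subgradient Langevin methods, whose cost is polynomial in $1/\epsilon$. The earlier methods in Table 1 build on the proximal sampler of Lee et al. (2021). Gopi et al. (2022) also gave a lower bound for value queries to random summands of $f$, which does not apply to our oracle. For smooth targets, Chen et al. (2026) obtained acceleration from a warm start. At constant condition number, the smooth complexity is subpolynomial in $d$ (OpenAI, 2026) but not polylogarithmic (Zhou & Suzuki, 2026).

**Samplers with Collisions.** Our dynamics combines several existing ideas. Random bounces come from the bouncy particle sampler (Bouchard-Côté et al., 2018). Following the prior's Hamiltonian flow between bounces appears in Pakman & Paninski (2014) and Bierkens et al. (2020). Redrawing the normal velocity at a bounce is used by Michel et al. (2020). Lifting to a region bounded by the graph of the potential underlies reflective slice sampling (Neal, 2003) and the sampler of Kook & Vempala (2025).

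**Accelerated Entropy Decay.** The closest analysis to ours is that of Lu (2026), developed further by Li & Lu (2026). From it we take the idea of pairing the velocity with an optimal transport displacement and then using convexity. Mitra et al. (2026) use a related argument for Hamiltonian trajectories of random duration. Our use of a single transport map in space-time, together with a determinant inequality, follows Serre (2018). We prove the version needed for collisions in full.

## 3 Problem Setup and Preliminaries

**Notations.** We write $\|\cdot\|$ for the Euclidean norm and $u_+=\max\{u,0\}$. The symbols $\mathrm{TV}$, $\mathrm{KL}$, $W_2$ and $h$ denote total variation, relative entropy, Wasserstein distance and differential entropy. In their arguments, a random variable stands for its law. We identify measures with their densities, and $\gamma$ is the standard normal density on $\mathbb R$. The target is
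$$\pi(x)\propto e^{-f(x)-g(x)},\qquad x\in\mathbb R^d.$$

**Definition 1.** A *query* at $x$ returns $f(x)$ and a subgradient $\nabla f(x)$, chosen as a measurable function of $x$.

**Assumption 1.**

(i) $f:\mathbb R^d\to\mathbb R$ is convex and $L$-Lipschitz.

(ii) $g$ is known, is $\mu$-strongly convex, and has a Lipschitz gradient.

**Remark.** Only queries to $f$ are counted, and the smoothness constant of $g$ does not enter our query bounds. After rescaling $x$, we assume that $\mu=1$ and that $f$ is $G$-Lipschitz, where
$$G=\max\{1,L/\sqrt\mu\}.$$

## 4 Algorithm and Analysis

### 4.1 Main Challenges and Algorithm Design

**Main Challenges.** We begin with an informal account of the $G^2$ barrier. A proximal sampler takes random steps of size about $1/G$ in each coordinate, so it needs about $G^2$ steps to travel unit distance.

Momentum with bounces does not by itself solve the problem. Take $f(x)=Gx_1$ and $g(x)=\|x\|^2/2$, so that the target lies at distance $G$ from the prior. Bounces keep the speed in the first coordinate of order one. The trip therefore takes time of order $G$, and checking for bounces at rate $G$ again costs $G^2$ queries.

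**Algorithm Design.** We add a height $s$ and write $q=(x,s)\in\mathbb R^D$, where $D=d+1$. Fix $\beta=10^6$ and $M=\beta G$, and define the convex functions
$$U(q)=g(x)+Gs,\qquad J(q)=M\big(f(x)/G-s\big)_+ .$$
The particle falls under $U$ onto the soft wall $J$. In the example above, it can now gain speed by sliding along the wall.

For $\alpha>1/\beta$, let $\nu_\alpha=e^{-U-\alpha J}/Z_\alpha$, and let $\nu_\infty=e^{-U}\mathbf 1\{J=0\}/Z_\infty$. Integrating over $s$ shows that all these probability measures have $x$-marginal $\pi$, and that
$$Z_\infty/Z_\alpha=1-1/(\alpha\beta).\tag{1}$$
Under each of them, the gap $r=s-f(x)/G$ is independent of $x$. Let $E\sim\mathrm{Exp}(1)$. Under $\nu_\infty$ the gap is distributed as $E/G$. Under $\nu_1$,
$$r=\begin{cases}E/G&\text{with probability }1-1/\beta,\\ -E/(M-G)&\text{with probability }1/\beta.\end{cases}\tag{2}$$

Set $\nabla J=M(\nabla f/G,-1)$ where $J>0$, and $\nabla J=0$ elsewhere. For a velocity $v\in\mathbb R^D$, let
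$$m=\|\nabla J(q)\|,\qquad n=\nabla J(q)/m,\qquad w=\langle n,v\rangle .$$
Where $m=0$, take $n$ to be a fixed unit vector. Where $J>0$, we have $M\le m\le\sqrt2M$.

Given a clipping level $\ell\ge1$, collisions occur at rate
$$\lambda(q,v)=m\min\{(w+\tfrac14)_+,\ \ell\}.$$
A collision replaces $w$ by an independent draw from
$$\psi(u)=\gamma(u)\max\{\tfrac14,-u\}/\Lambda,$$
where $\Lambda=0.536\ldots$ is the normalizing constant.

> **Algorithm 1: Epigraph Collisions (EPIC)**
>
> 1. Draw $x$ from the density proportional to $e^{-g}$.
> 2. Repeat for $R$ rounds:
>    - Query $f(x)$, draw $r$ from (2), and set $q=(x,f(x)/G+r)$.
>    - Draw $v\sim N(0,I_D)$ and a duration from $\mathrm{Exp}(1)$.
>    - For that duration, follow $\dot q=v$, $\dot v=-\nabla U(q)$ and run a Poisson clock of rate $2M\ell$.
>    - At each ring, query the oracle. With probability $\lambda(q,v)/(2M\ell)$, draw $w'\sim\psi$ and set $v\leftarrow v+(w'-w)n$.
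>    - At the end of the round, keep only $x$.
> 3. Return $x$.

For $g(x)=\|x\|^2/2$, the flow is a rotation in $x$ and its velocity, and a parabola in $s$. Each query then comes with only $O(d)$ further arithmetic.

### 4.2 Main Results

**Theorem 1.** Under Assumption 1, let $\epsilon\in(0,1/2]$. There are choices
$$\ell=O\big(\sqrt{\log(G/\epsilon)}\big),\qquad R=O\big(\log(G/\epsilon)\log(1/\epsilon)\big)$$
for which the output of EPIC is within total variation $\epsilon$ of $\pi$. The expected number of queries is
$$O\big(G\log^{3/2}(G/\epsilon)\log(1/\epsilon)\big).$$
All implied constants are universal.

**Theorem 2.** Let $g(x)=\|x\|^2/2$, and suppose that $k=\min\{d,\lfloor G/3\rfloor\}\ge4$. Consider a randomized algorithm that achieves total variation at most $1/3$ for every convex $G$-Lipschitz $f$. On some such $f$, it makes more than $k/16$ queries in expectation.

**Remark 1.** For $d\ge G$, the complexity is therefore $\tilde\Theta(L/\sqrt\mu)$. In contrast, minimizing $f+g$ to constant additive error in high dimension requires order $L^2/\mu$ queries (Nemirovski & Yudin, 1983). The two facts are consistent, because a typical sample need not be a near-minimizer.

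**Corollary 1.** Let $K\subset\mathbb R^d$ be a closed convex set containing the unit ball, and let $p_K(x)=\inf\{t>0:x\in tK\}$. The standard Gaussian conditioned on $K$ can be sampled within total variation $\epsilon\le 1/2$ using $O(d\log^{5/2}(d/\epsilon))$ expected queries to $p_K$.

**Remark 2.** For a polytope given by $F$ inequalities, a query costs $O(Fd)$ operations. The total arithmetic is then $\tilde O(Fd^2)$, with no warm start.

### 4.3 Proof Sketch of Theorem 1

Fix a round whose input $x_0$ satisfies $H_0=\mathrm{KL}(x_0\|\pi)<\infty$. Continue its dynamics $(q_t,v_t)$ for all $t\ge0$. We write
$$\bar{\mathbb E}X=\int_0^\infty e^{-t}\,\mathbb EX_t\,dt$$
for expectation at the random end of the round. Let $\Pi=\nu_1\otimes N(0,I_D)$ and $H(t)=\mathrm{KL}((q_t,v_t)\|\Pi)$, so that $H(0)=H_0$. The chain rule gives $H(t)=A_t+B_t$, where
$$A_t=\mathrm{KL}(q_t\|\nu_1),\qquad B_t=\mathbb E\,\mathrm{KL}\big(\mathrm{law}(v_t\mid q_t)\,\big\|\,N(0,I_D)\big).$$
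Let $A$, $B$ and $\bar h$ be the averages of $A_t$, $B_t$ and $h(q_t)$ against $e^{-t}dt$.

Because of clipping, $\Pi$ is not exactly invariant. Moreover, clipping may be active often after a cold start. The first lemma shows that it still creates almost no entropy. Intuitively, a fast particle loses more energy in a collision than it gains by colliding late.

**Lemma 1.** Let $\delta=4M\ell e^{\ell/4-\ell^2/2}$. Then $H(t)+2\le(H_0+2)e^{\delta t}$. In particular, if $\delta\le1/2$, then
$$A+B\le H_0+2\delta(H_0+2).$$

The second lemma shows that the mean force of the wall points inward and controls how far the particle penetrates.

**Lemma 2.** The mean rate of change of $v$ due to collisions is $-c(w)\nabla J(q)$, for a function satisfying $0\le c(w)\le\ell(|w|+1)$. Moreover,
$$\bar{\mathbb E}[cJ]\ge\tfrac1{24}\bar{\mathbb E}J-1/\beta .$$

The third lemma uses convexity to bound the free energy of the position in terms of the relative entropy of the velocity.

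**Lemma 3.** If $\delta\le1/2$, then
$$\bar{\mathbb E}U+\bar{\mathbb E}[cJ]-\bar h+\log Z_\infty\le6B+\sqrt{2B}\;W_2(q_0,\nu_\infty).$$

Thus, if $A$ remains close to a large $H_0$, then $B$ is a constant fraction of $H_0$. This is incompatible with Lemma 1, and we obtain a contraction.

**Lemma 4.** Let $P$ be the Markov kernel of one round, and let $c_0=10^{-5}$. If $\delta\le10^{-8}$, then every law $\rho$ satisfies
$$\mathrm{KL}(\rho P\|\pi)\le(1-c_0)\mathrm{KL}(\rho\|\pi)+c_0/16 .$$
In addition, $\mathrm{TV}(\pi P,\pi)\le\sqrt{2\delta}$.

Lemma 4 gives constant accuracy in logarithmically many rounds. Since $\pi$ is almost invariant, repetition amplifies this to accuracy $\epsilon$. The appendices contain the complete proofs.

## 5 Conclusion

The dimension-free first-order complexity of sampling with a convex Lipschitz loss and a strongly convex regularizer is $\tilde\Theta(L/\sqrt\mu)$. EPIC attains this rate when started from the prior. Our analysis requires exact function values, and its constants are far from practical. The optimal logarithmic factors remain open, as does the complexity when $d\ll L/\sqrt\mu$.

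## A Preliminaries

### A.1 Auxiliary Lemmas

We use the following standard results.

**Lemma 5** (Gibbs, Talagrand and Herbst inequalities; see Villani, 2003). For probability measures $\rho,\sigma$ and a $\rho$-integrable function $u$,
$$\mathbb E_\rho u\le\mathrm{KL}(\rho\|\sigma)+\log\mathbb E_\sigma e^u.$$
If $-\log\sigma$ is $1$-strongly convex, then $W_2^2(\rho,\sigma)\le2\,\mathrm{KL}(\rho\|\sigma)$. In that case, every $G$-Lipschitz $u$ also satisfies $\log\mathbb E_\sigma e^{u-\mathbb E_\sigma u}\le G^2/2$.

**Lemma 6** (Brenier's theorem and McCann, 1997; see Villani, 2003). Let $p$ be a probability density with finite second moment. Let $p^*$ be a probability density supported in a compact convex set $\mathcal C$. There is a finite convex function $\theta$ on the whole space, with all subgradients in $\mathcal C$, such that $\nabla\theta$ is the $W_2$-optimal map from $p$ to $p^*$. Its Alexandrov Hessian satisfies
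$$p=p^*(\nabla\theta)\det\nabla^2\theta\qquad p\text{-almost everywhere}.$$

**Lemma 7** (Ambrosio et al., 2008, Theorem 8.3.1). Let a weakly continuous curve of laws with finite second moments solve $\partial_t\rho_t+\operatorname{div}(\rho_tu_t)=0$. Then
$$W_2(\rho_0,\rho_t)\le\int_0^t\|u_r\|_{L^2(\rho_r)}\,dr .$$

### A.2 Integrability

Lemma 5 and $H_0<\infty$ give $\mathbb E\|x_0\|^2<\infty$. Consider the quantity
$$\big(2(g(x_t)-\min g)+\|v_t\|^2\big)^{1/2}.$$
It grows at speed at most $G$ along the flow, and by at most $|w'|$ at a collision. Collisions occur at rate at most $2M\ell$. Hence the second moments of $q_t$, $v_t$, $J(q_t)$ and $\nabla U(q_t)$ grow at most polynomially in $t$.

This justifies the integrations by parts against $e^{-t}$ below. Together with Lemma 1, it also shows that the time-averaged entropies are finite when $\delta\le1/2$.

## B Proof of Lemmas in Section 4.3

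### B.1 Proof of Lemma 1

Put $y=w+1/4$, and define two auxiliary rates,
$$\lambda_\infty=my_+,\qquad \hat\lambda=\lambda\exp\big((y/\ell-1)_+\big).$$
With the first expression below read as zero when $\lambda=0$, we have
$$\lambda\log(\hat\lambda/\lambda)=\lambda_\infty-\lambda,\qquad \lambda_\infty-mw=m\max\{\tfrac14,-w\}.\tag{3}$$

When $w\sim\gamma$, the mean of $\lambda_\infty$ is $m\Lambda$. Write the mean of $\hat\lambda$ as $(1+\eta)m\Lambda$, where $\eta$ depends only on $\ell$. Since $\hat\lambda\ge\lambda_\infty$, with equality for $y\le\ell$,
$$0\le\eta\Lambda\le\ell\,\mathbb E_\gamma e^{\ell(y-\ell)}=\ell e^{\ell/4-\ell^2/2}.$$
As $\Lambda\ge1/2$, this gives $2M\eta\le\delta$. Finally, set
$$\kappa=\lambda_\infty+\eta(\lambda_\infty-mw)\ge0 .$$

**Step 1: a comparison measure.** A path $z=(q,v)$ on $[0,t]$ is specified by $z_0$, the collision times $t_j$, and the marks $w'_j$. Use Lebesgue measure for $z_0$ and the ordered times, and $\psi$ for the marks. If $\rho_0$ is the initial phase-space density, the path law $\mathbf P$ has density
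$$\rho_0(z_0)\prod_j\lambda(z_{t_j-})\,\exp\Big(-\int_0^t\lambda(z_r)\,dr\Big).$$
Let $\mathbf Q$ be the measure with density
$$\Pi(z_0)\prod_j\hat\lambda(z_{t_j-})\,\exp\Big(-\int_0^t\kappa(z_r)\,dr\Big).$$
The compensation formula and (3) give
$$\mathbb E_{\mathbf P}\log\frac{d\mathbf P}{d\mathbf Q}
=H_0+\mathbb E\int_0^t\Big(\kappa-\lambda-\lambda\log\frac{\hat\lambda}\lambda\Big)dr
\le H_0+\delta\int_0^t\mathbb E\max\{\tfrac14,-w_r\}\,dr.\tag{4}$$

**Step 2: the endpoint density $Q_t$ of $\mathbf Q$ is at most $\Pi$.** Let $S_t$ be the flow without collisions. It preserves Lebesgue measure and the energy $U+\|v\|^2/2$. Define the positive operator
$$(\mathcal I\rho)(q,v)=\psi(w)\int_{\mathbb R}(\hat\lambda\rho)\big(q,v+(u-w)n\big)\,du .$$
Let $Q_t^j$ be the contribution to $Q_t$ from paths with at most $j$ collisions, and let $Q_t^{-1}=0$. Splitting each path at its last collision gives
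$$Q_t^{j}(S_tz)=e^{-\int_0^t\kappa(S_uz)du}\,\Pi(z)+\int_0^te^{-\int_r^t\kappa(S_uz)du}\,(\mathcal IQ_r^{j-1})(S_rz)\,dr.\tag{5}$$

The definitions of $\psi$ and $\eta$ imply
$$\mathcal I\Pi=(1+\eta)(\lambda_\infty-mw)\Pi=(\kappa-mw)\Pi.$$
The function $r\mapsto\Pi(S_rz)$ is locally Lipschitz, and $J$ is differentiable almost everywhere. By Fubini's theorem, for almost every $z$ and $r$,
$$\frac d{dr}\Pi(S_rz)=-(mw\,\Pi)(S_rz)=(\mathcal I\Pi-\kappa\Pi)(S_rz).$$
Thus (5) also holds with $\Pi$ in place of both $Q^j$ and $Q^{j-1}$. Induction gives $Q_t^j\le\Pi$ for every $j$, and hence $Q_t\le\Pi$.

**Step 3: conclusion.** By Step 2 and the log-sum inequality, $H(t)$ is at most the left side of (4). In particular, $H$ is locally bounded.

Under $\Pi$, the variable $w$ is standard normal. Lemma 5 therefore gives
$$\mathbb E\max\{\tfrac14,-w_r\}\le H(r)+\log(e^{1/4}+e^{1/2})\le H(r)+2.$$
Grönwall's inequality proves the first claim. For the second, integrate against $e^{-t}$ and use $(1-\delta)^{-1}\le1+2\delta$. ∎

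### B.2 Proof of Lemma 2

Gaussian integration by parts shows that $\psi$ has mean $-b$, where
$$b=\Lambda^{-1}\int_{-\infty}^{-1/4}\gamma(u)\,du\in[\tfrac12,1].$$
The mean rate of change of $v$ due to collisions is therefore $-\lambda(w+b)n=-c(w)\nabla J$, with
$$c(w)=\min\{(w+\tfrac14)_+,\ell\}\,(w+b).$$
Clearly $c(w)\le\ell(|w|+1)$. Considering the cases $w+1/4\le\ell$ and $w+1/4>\ell$ gives $c(w)\ge\frac14(w+\frac14)_+$. Consequently, wherever $J>0$,
$$mw\le m(w+\tfrac14)_+-m/4\le4\sqrt2\,Mc-M/4.$$

By Lemma 1, $q_t$ has a density. Hence, almost surely, $\frac d{dt}J(q_t)^2=2Jmw$ for almost every $t$. Integrating against $e^{-t}$ yields
$$-\tfrac12\mathbb EJ(q_0)^2\le\bar{\mathbb E}[Jmw]\le4\sqrt2\,M\,\bar{\mathbb E}[cJ]-\tfrac M4\bar{\mathbb E}J .$$
By (2),
$$\mathbb EJ(q_0)^2=\frac{2M^2}{\beta(M-G)^2}\le\frac8\beta .$$
Since $16\sqrt2\le24$ and $M\ge1$, we obtain $\bar{\mathbb E}J\le24\,\bar{\mathbb E}[cJ]+16/\beta$. This implies the claim. ∎

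### B.3 Proof of Lemma 3

Let $t\sim\mathrm{Exp}(1)$ be independent of the trajectory, and let $p$ be the law of $(t,q_t)$ on $\mathbb R^{1+D}$. Then $h(p)=1+\bar h$.

Let $p^*$ be $\mathrm{Exp}(1)\otimes\nu_\infty$ conditioned on a large closed ball. Its support lies in a compact convex subset of $[0,\infty)\times\{J=0\}$. Take $\theta$ from Lemma 6, and write
$$\tau=\partial_t\theta,\qquad T=\nabla_q\theta.$$
Then $\tau\ge0$ and $J(T)=0$.

**Step 1: an upper bound on the Hessian term.** Let $\theta_a$ be the convolution of $\theta$ with a smooth probability density supported in a ball of radius $a$, obtained by rescaling a fixed mollifier. It is convex, has bounded first and second derivatives, and satisfies $\partial_t\theta_a\ge0$. Set
$$\Gamma(t,q,v)=\partial_t\theta_a+\langle v,\nabla_q\theta_a-q\rangle,\qquad \tilde v=(1,v).$$
Since $\Gamma$ is affine in $v$, Dynkin's formula and Lemma 2 give
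$$\bar{\mathbb E}\Big[\tilde v^\top\nabla^2\theta_a\,\tilde v-\|v\|^2-\langle\nabla U+c\nabla J,\ \nabla_q\theta_a-q\rangle\Big]=\bar{\mathbb E}\Gamma-\mathbb E\Gamma(0,q_0,v_0).$$
We have $\mathbb E\Gamma(0,q_0,v_0)\ge0$, because $v_0$ is centered and independent of $q_0$.

Let $a\to0$. Almost everywhere, the gradients converge boundedly and the Hessians converge to the Alexandrov Hessian. We apply Fatou's lemma to the nonnegative Hessian term and dominated convergence to the other terms. Convexity and $c\ge0$ give
$$\langle\nabla U+c\nabla J,\ T-q\rangle\le U(T)-U(q)-cJ(q).$$
It follows that
$$\bar{\mathbb E}[\tilde v^\top\nabla^2\theta\,\tilde v]\le\bar{\mathbb E}\Big[\|v\|^2+U(T)-U(q)-cJ+\tau+\langle v,T-q\rangle\Big].\tag{6}$$

**Step 2: a lower bound on the same term.** Let $u$ and $\Sigma$ be the mean and covariance of $v$ given $(t,q)$. The conditional second-moment matrix of $\tilde v$ has determinant $\det\Sigma$. Gaussians maximize entropy at fixed covariance, so
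$$\bar{\mathbb E}\big[\|u\|^2+\operatorname{tr}\Sigma-D-\log\det\Sigma\big]\le2B.\tag{7}$$

Positive definite matrices $X,Y$ of size $D+1$ satisfy
$$\operatorname{tr}(XY)\ge D+1+\log\det X+\log\det Y.$$
Lemma 6 gives $\bar{\mathbb E}\log\det\nabla^2\theta=h(p^*)-h(p)$. Combining these facts with (7), we get
$$\bar{\mathbb E}[\tilde v^\top\nabla^2\theta\,\tilde v]\ge1+\bar{\mathbb E}\|v\|^2-2B+h(p^*)-h(p).\tag{8}$$

Inequality (7) also gives $\bar{\mathbb E}\|u\|^2\le2B$. By Cauchy–Schwarz and the optimality of $\nabla\theta$,
$$\bar{\mathbb E}\langle v,T-q\rangle=\bar{\mathbb E}\langle u,T-q\rangle\le\sqrt{2B}\,W_2(p,p^*).$$

Combine this with (6) and (8), and let the radius of the ball tend to infinity. In this limit,
$$\bar{\mathbb E}\tau\to1,\qquad h(p^*)\to1+h(\nu_\infty),\qquad \bar{\mathbb E}U(T)\to\mathbb E_{\nu_\infty}U=h(\nu_\infty)-\log Z_\infty .$$
We obtain
$$\bar{\mathbb E}U+\bar{\mathbb E}[cJ]-\bar h+\log Z_\infty\le2B+\sqrt{2B}\;W_2\big(p,\mathrm{Exp}(1)\otimes\nu_\infty\big).\tag{9}$$

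**Step 3: the transport distance.** The laws of $q_t$ solve the continuity equation with field $\mathbb E[v_t\mid q_t]$. The squared $L^2$ norm of this field is at most $2B_t$. Lemma 7 gives
$$W_2(q_t,q_0)\le F(t):=\int_0^t\sqrt{2B_r}\,dr.$$
Since $F(0)=0$, integration by parts and Cauchy–Schwarz yield
$$\int_0^\infty e^{-t}F^2\,dt\le4\int_0^\infty e^{-t}(F')^2\,dt=8B.$$
Coupling the two time coordinates identically and applying the triangle inequality gives
$$W_2\big(p,\mathrm{Exp}(1)\otimes\nu_\infty\big)\le W_2(q_0,\nu_\infty)+2\sqrt{2B}.$$
Substituting into (9) completes the proof. ∎

## C Proof of Main Results

### C.1 Proof of Lemma 4

We may assume that $H_0=\mathrm{KL}(\rho\|\pi)<\infty$.

We first bound $W_2(q_0,\nu_\infty)$. Couple $x_0$ optimally with a sample from $\pi$. Independently, couple the two gaps so that they agree in the first case of (2) and are independent in the second. Their mean squared difference is at most $6/\beta$. Since $f/G$ is $1$-Lipschitz, Lemma 5 gives
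$$W_2^2(q_0,\nu_\infty)\le\big(2\sqrt{H_0}+\sqrt{6/\beta}\big)^2\le8H_0+12/\beta.$$
By Young's inequality, the right side of Lemma 3 is at most
$$390B+\tfrac1{768}W_2^2(q_0,\nu_\infty)\le390B+H_0/96+1/\beta.\tag{10}$$

For the left side, define
$$\mathcal F(\alpha)=\bar{\mathbb E}U+\alpha\,\bar{\mathbb E}J-\bar h+\log Z_\infty.$$
By (1),
$$\mathcal F(\alpha)=\int_0^\infty e^{-t}\,\mathrm{KL}(q_t\|\nu_\alpha)\,dt+\log\Big(1-\frac1{\alpha\beta}\Big).$$
Hence $\mathcal F(1)\ge A-2/\beta$ and $\mathcal F(1/47)\ge-94/\beta$. Since $\mathcal F$ is affine,
$$\mathcal F(1/24)=\tfrac1{48}\mathcal F(1)+\tfrac{47}{48}\mathcal F(1/47)\ge A/48-94/\beta.$$
By Lemma 2, the left side of Lemma 3 is therefore at least $A/48-95/\beta$. Comparing with (10) and using $B\ge0$ gives
$$A\le19999\,B+H_0/2+4608/\beta.$$

Now substitute $B\le H_0+2\delta(H_0+2)-A$ from Lemma 1. With $\beta=10^6$ and $\delta\le10^{-8}$,
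$$A\le\Big(1-\frac1{40000}\Big)H_0+2\delta(H_0+2)+\frac1{4\beta}\le(1-c_0)H_0+\frac{c_0}{16}.$$
Convexity of relative entropy and data processing give $\mathrm{KL}(\rho P\|\pi)\le A$, which proves the first claim.

If $\rho=\pi$, then Lemma 1 gives $A\le4\delta$. The second claim follows from Pinsker's inequality. ∎

### C.2 Proof of Theorem 1

Set
$$N=\big\lceil c_0^{-1}\log(96G^2/\epsilon)\big\rceil,\qquad k=\lceil\log_2(4/\epsilon)\rceil,\qquad R=Nk.$$
Choose $\ell\ge1$ so that $\delta\le\min\{10^{-8},\epsilon^2/(128N^2)\}$. This is possible with $\ell=O(\sqrt{\log(G/\epsilon)})$.

Lemma 4 and Pinsker's inequality give two facts:

- (a) If $\mathrm{KL}(\sigma\|\pi)\le6G^2/\epsilon$, then $\mathrm{KL}(\sigma P^N\|\pi)\le1/8$, and so $\mathrm{TV}(\sigma P^N,\pi)\le1/4$.
- (b) $\mathrm{TV}(\pi P^N,\pi)\le N\sqrt{2\delta}\le\epsilon/8$.

The initial law $\pi_0\propto e^{-g}$ satisfies, by Lemma 5,
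$$\mathrm{KL}(\pi_0\|\pi)=\mathbb E_{\pi_0}f+\log\mathbb E_{\pi_0}e^{-f}\le G^2/2 .$$
By Lemma 4, the law $\rho$ after any number of rounds therefore satisfies $\mathrm{KL}(\rho\|\pi)\le G^2$.

Let $\Delta=\mathrm{TV}(\rho,\pi)$, and first suppose that $\Delta\ge\epsilon/2$. Define the probability densities
$$\rho_+=(\rho-\pi)_+/\Delta,\qquad \rho_-=(\pi-\rho)_+/\Delta.$$
Then $\mathrm{KL}(\rho_-\|\pi)\le\log(1/\Delta)$. Using $u\log u\ge-1$, we also have
$$\mathrm{KL}(\rho_+\|\pi)\le\frac{\mathrm{KL}(\rho\|\pi)+1}{\Delta}+\log\frac1\Delta\le\frac{6G^2}\epsilon.$$
Thus (a) applies to both densities. Since $\rho-\pi=\Delta(\rho_+-\rho_-)$, we get $\mathrm{TV}(\rho P^N,\pi P^N)\le\Delta/2$.

If instead $\Delta<\epsilon/2$, data processing bounds the same distance by $\epsilon/2$. In both cases, (b) gives
$$\mathrm{TV}(\rho P^N,\pi)\le\tfrac12\max\{\Delta,\epsilon\}+\epsilon/8.$$
By induction, the error after $jN$ rounds is at most $2^{-j}+5\epsilon/8$. For $j=k$, this is less than $\epsilon$.

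Each round makes $1+2M\ell$ queries in expectation. The total is $R(1+2M\ell)$, which is the claimed bound. ∎

### C.3 Proof of Theorem 2

We use a classical family from optimization lower bounds (Nemirovski & Yudin, 1983; Braun et al., 2017). For independent uniform signs $\sigma_1,\dots,\sigma_k$, let
$$f(x)=G\max_{j\le k}\sigma_jx_j .$$
The oracle returns the subgradient corresponding to the least maximizing index.

A standard normal variable is at most $-1$ with probability at least $e^{-2}$. Therefore
$$\mathbb E_{N(0,I)}e^{-f}\ge e^{G-2k}\ge e^k,$$
and so $\pi(f\ge0)\le e^{-k}$. A correct algorithm must then return a point with $f<0$ with probability at least $2/3-e^{-4}>1/2$.

We reveal the signs gradually. At a query $x$, order the unrevealed indices by decreasing $|x_j|$, breaking ties by increasing index. Reveal signs in this order until $\sigma_jx_j=|x_j|$ or no index remains. The revealed signs determine the oracle's answer. Conditional on the past, each query reveals at most two signs in expectation, and the unrevealed signs remain independent and uniform.

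Suppose the algorithm makes at most $k/16$ expected queries on every instance. By Markov's inequality, more than $k/2$ signs are revealed with probability at most $1/4$. Otherwise, the output has $\sigma_jx_j<0$ at all unrevealed indices with conditional probability at most $2^{-k/2}\le1/4$. The output thus has $f<0$ with probability at most $1/2$, a contradiction. ∎

### C.4 Proof of Corollary 1

The gauge $p_K$ is convex and $1$-Lipschitz. Take $f=2d(p_K-1)_+$ and $g=\|x\|^2/2$, so that $G=2d$.

Let $\gamma_d$ be the standard Gaussian measure. A change of variables gives $\gamma_d((1+r)K)\le e^{dr}\gamma_d(K)$ for $r\ge0$. Hence
$$\int e^{-f}\,d\gamma_d=\int_0^\infty2d\,e^{-2dr}\,\gamma_d\big((1+r)K\big)\,\mathrm dr\le2\gamma_d(K).$$
It follows that $\pi(K)\ge1/2$. Since $f=0$ on $K$, we also have $\pi(\cdot\mid K)=\gamma_d(\cdot\mid K)$.

Run EPIC independently with accuracy $\epsilon/4$ until its output lies in $K$. The expected number of runs is at most $8/3$. The accepted point is within total variation $\epsilon$ of $\gamma_d(\cdot\mid K)$, and Theorem 1 gives the query bound. ∎
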